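# Information Limits of Structured Prediction for Identification of Coordinated DDoS Attackers

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how accurately the attacking clients in a flood can be singled out when one adversary coordinates them. Legitimate clients are a Poisson sample from a distribution $P_\theta$ on a finite set, and $\theta$ has a known prior. The adversary holds side information $W$, does not see the current legitimate clients, and may send any randomized flood of bounded expected size. The decoder holds a clean calibration sample and is computationally unrestricted. We prove that, for every $0<\varepsilon\le1$, one decoder mislabels at most $(1+3\varepsilon)L+44\Lambda b/\varepsilon^3$ clients in expectation against every attack. Here $L$ is the error against the best attack with independent clients and a publicly announced distribution, $b=I(\theta;W)$, and $\Lambda$ is at most logarithmic in the ratio of traffic volume to $L$. The bound does not depend on the size of the feature space. If the decoder knows $\theta$, then $L$ is also a lower bound, and it measures how well the adversary can learn $P_\theta$. Coordination and secrecy are then asymptotically worthless once $\Lambda b=o(L)$. An additive term of order $b$ is necessary. For known $\theta$ and bounded density ratios, we determine the worst-case excess over $L$ up to a constant factor.

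## 1 Introduction

In an application-layer flooding attack, every request can be valid and every client can look ordinary. The operator has to decide which clients to blacklist. Dick and Scheffer [8] treat this as a structured-prediction problem. They argue that clients under common control are likely to behave coherently, and they train a decoder that labels all clients of a domain jointly.

This leaves open whether such coherence can be avoided. The adversary may record legitimate clients, recombine and perturb them, correlate its clients arbitrarily, and conceal its method behind unlimited secret randomness. Guarantees for a particular attack model [13] do not cover such an adversary. If it can reproduce the legitimate distribution, then no decoder can succeed [12,17]. We ask whether learning that distribution is the *only* way to defeat joint labeling.

We show that it is, up to an error governed by the information that the adversary holds. The benchmark is an adversary who draws its clients independently and announces their distribution. Let $L$ be the largest expected number of errors that such an adversary can force, and let $V$ be the same quantity for an unrestricted adversary. Let $n$ and $k$ be the expected legitimate volume and the attack budget, and let $b=I(\theta;W)$. In the model of Section 2, our main result (Theorem 2) is
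$$V\le(1+3\varepsilon)L+\frac{44\Lambda b}{\varepsilon^3},\qquad \Lambda=\max\Big\{1,\log\frac{n+k}{L+b}\Big\},\qquad 0<\varepsilon\le1 .$$
It holds for every traffic model, including models that the decoder knows only through samples. If the decoder knows $\theta$, then also $V\ge L$. If in addition the density ratios are bounded, the excess is $O(\sqrt{b(n+k)})$, which is optimal.

The use of mutual information is essential. Counting the adversary's possible states gives a bound in terms of the entropy of $W$, which can exceed $b$ by an arbitrary factor. The number of recorded clients is not a valid measure either: a single record can carry enough information to defeat every decoder. Joint labeling is also essential, because a replay attack defeats every classifier that sees one client at a time.

Section 2 defines the problem. Section 3 treats independent classification. Section 4 analyzes a decoder that computes a context from the traffic, and Section 5 a decoder that searches over candidate labelings; the latter yields the main theorem. Section 6 solves a high-dimensional model and proves lower bounds. Section 7 discusses related work, and Section 8 concludes.

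## 2 Problem Setting, Motivating Application

We consider one domain during one time interval. Each client is summarized by a *record* in a finite set $\mathcal X$. Multisets of records are count vectors. For a vector $\lambda$ and $A\subseteq\mathcal X$, write $\lambda(A)=\sum_{x\in A}\lambda(x)$, $|\lambda|=\lambda(\mathcal X)$ and $\bar A=\mathcal X\setminus A$. A sample from $\mathrm{Poi}(\lambda)$ has independent Poisson counts with means $\lambda(x)$. Logarithms are natural.

A parameter $\theta$ from a finite set determines the distribution $P_\theta$ of legitimate records. Fix $n,k>0$. Given $\theta$, the following four variables are independent:

- the adversary's knowledge $W$, which takes finitely many values;
- the defender's knowledge $D$, which takes countably many values;
- the legitimate traffic $Y\sim\mathrm{Poi}(nP_\theta)$;
- a clean calibration sample $Y^\circ\sim\mathrm{Poi}(nP_\theta)$.

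Both sides know the joint law of these variables. The case $D=\theta$ is allowed. We set $b=I(\theta;W)$. If $W$ consists of $m$ independent legitimate records $X_1,\dots,X_m$, then $b\le m\,I(\theta;X_1)$.

A variable is *generated from $W$* if it is a function of $W$ and fresh randomness. An *attack* $\alpha$ generates from $W$ a multiset $Z$ with $\mathbb E|Z|\le k$. The traffic is $X=Y+Z$, and the order of the clients carries no information.

A *decoder* blacklists each client with record $x$ with probability $\beta(x;X,D,Y^\circ)$. Its expected number of errors is
$$R(\beta,\alpha)=\mathbb E\sum_x\big[Z(x)(1-\beta(x))+Y(x)\beta(x)\big].$$
The value of the game is $V=\inf_\beta\sup_\alpha R(\beta,\alpha)$. Blacklisting everyone shows that $V\le n$.

Kneser's minimax theorem [11] allows minimum and supremum to be exchanged for a real function on a product of convex sets, provided that the function is affine in each argument and continuous in the minimized one, and that this argument ranges over a compact set. Decoders form a countable product of intervals, and $R$ is continuous in $\beta$ by dominated convergence. Hence an optimal decoder exists and
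$$V=\sup_\alpha V(\alpha),\qquad V(\alpha)=\min_\beta R(\beta,\alpha).\tag{1}$$
To bound $V$ from above, we may therefore tailor the decoder to the attack.

## 3 Independent Classification

This section defines the benchmark and shows that independent classification cannot attain it in general.

### 3.1 Announced Attacks

In an *announced attack*, the adversary generates from $W$ an intensity $\lambda\ge0$ with $\mathbb E|\lambda|\le k$. It publishes $\lambda$ and sends $Z\sim\mathrm{Poi}(\lambda)$. An independent classifier with knowledge $D$ compares $\lambda(x)$ with the predicted legitimate intensity. We define
$$L(D)=\sup_\lambda\ \mathbb E\sum_x\min\big\{\lambda(x),\,n\,\mathbb E[P_\theta(x)\mid D,\lambda]\big\}.$$
The choice $\lambda=k\,\mathbb E P_\theta$ shows that $L(D)>0$. If $S$ is generated from $W$ and $\lambda\geq0$ is a function of $S$ with $\mathbb E|\lambda|\le k$, then Jensen's inequality gives
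$$\mathbb E\sum_x\min\big\{\lambda(x),\,n\,\mathbb E[P_\theta(x)\mid D,S]\big\}\le L(D).\tag{2}$$

For $D=\theta$ and $k=n$, the identity $2\min\{u,v\}=u+v-|u-v|$ gives
$$L(\theta)=n\Big(1-\tfrac12\inf_{\hat P}\mathbb E\|\hat P-P_\theta\|_1\Big).$$
The infimum is over nonnegative estimates generated from $W$ whose expected total mass is one. Thus $L(\theta)$ expresses the adversary's learning error.

**Lemma 1 (Lower bound)** *$V\ge L(D,Y^\circ,Y)$. In particular, $V\ge L(\theta)$ if $D=\theta$.*

*Proof* Let $Z\sim\mathrm{Poi}(\lambda)$ and $\beta^+(x)=\beta(x;X+e_x,D,Y^\circ)$, where $e_x$ is one client with record $x$. A Poisson variable $N$ with mean $a$ satisfies $\mathbb E[Ng(N)]=a\,\mathbb E g(N+1)$. Therefore
$$R(\beta,\alpha)=\mathbb E\sum_x\big[\lambda(x)(1-\beta^+(x))+nP_\theta(x)\beta^+(x)\big].\tag{3}$$
Condition on $(\lambda,D,Y^\circ,Y,Z)$, which determines $\beta^+$. Given the other four variables, $Z$ is independent of $\theta$. Each summand therefore has conditional expectation at least $\min\{\lambda(x),n\mathbb E[P_\theta(x)\mid\lambda,D,Y^\circ,Y]\}$. ∎

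### 3.2 Replay Attacks

**Proposition 1 (Small contexts fail)** *Let $W$ contain $m$ independent legitimate records, and let $k=n$ be a multiple of $m$. Suppose that a decoder blacklists one of $T$ sets of records. The sets may depend on $(D,Y^\circ)$, and the choice among them may depend on the traffic. Then some attack causes at least $n(1-3\sqrt{\log(T)/m})$ errors in expectation.*

*Proof* Send $n/m$ copies of each recorded client. Blacklisting $A$ causes $n-Z(A)+Y(A)$ errors. Condition on $(\theta,D,Y^\circ)$. By Hoeffding's lemma, $Z(A)-nP_\theta(A)$ is subgaussian with variance proxy $n^2/(4m)$. For $\eta\ge0$, we also have $\mathbb E e^{\eta(nP_\theta(A)-Y(A))}\le e^{n\eta^2/2}$. The expected maximum of $Z(A)-Y(A)$ over $T$ sets is thus at most $n\sqrt{\log(T)/(2m)}+\sqrt{2n\log T}$. Since $m\le n$, the claim follows. ∎

For $T=1$, the classifier makes $n$ errors even if it knows $\theta$. This is no better than blacklisting nobody.

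## 4 Structured Prediction with a Padded Context

We now let the decoder predict one part of the flood from another. The key fact is that the flood can reveal at most $b$ nats about $\theta$ in total.

### 4.1 Time Stamps

The decoder gives every client an independent uniform stamp in $[0,1]$. For $t\in(0,1)$, a client is *early* if its stamp is at most $t$, and *late* otherwise.

The stamps do not change the posterior probability that a client is an attacker, and each client is late with probability $1-t$. Hence every procedure that uses the decoder's inputs, the stamps and private randomness satisfies
$$\mathbb E[\text{errors on late clients}]\ge(1-t)V(\alpha).\tag{4}$$

Let $Z$ be generated from $W$ with $\mathbb E|Z|<\infty$, and let $S_t$ be the multiset of its early records. Define
$$\lambda_t=\frac{\mathbb E[Z-S_t\mid S_t]}{1-t},\qquad \lambda^\theta_t=\frac{\mathbb E[Z-S_t\mid S_t,\theta]}{1-t}.$$
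Both have expected mass $\mathbb E|Z|$. Let $\varphi(u,v)=u\log(u/v)-u+v$, and set
$$\kappa_t=\mathbb E\sum_x\varphi\big(\lambda_t^\theta(x),\lambda_t(x)\big).$$
We will use the variational inequality
$$uf\le\varphi(u,v)+v(e^f-1)\qquad(f\in\mathbb R),\tag{5}$$
which is an equality at $f=\log(u/v)$. Since $e^\varepsilon\le1+\varepsilon+\varepsilon^2$, it implies
$$u\le(1+\varepsilon)v+\varphi(u,v)/\varepsilon\qquad(0<\varepsilon\le1).\tag{6}$$

**Lemma 2 (Information budget)** *$\int_0^1\kappa_t\,dt\le b$.*

*Proof* Let $I(t)=I(\theta;S_t)$ and $\Delta=S_{t+h}-S_t$. Because $S_t$ is a random thinning of $S_{t+h}$, we have $I(t+h)-I(t)=I(\theta;\Delta\mid S_t)$. Thus $I$ is nondecreasing, and it lies in $[0,b]$ by data processing.

Take a bounded function $f(\theta,S_t,x)$. Let $g=f(\theta,S_t,x)$ if $\Delta=e_x$, and $g=0$ if $|\Delta|\ne1$. By (5),
$$I(\theta;\Delta\mid S_t)\ge\mathbb E g-\mathbb E'(e^g-1),$$
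where $\mathbb E'$ draws $\theta$ and $\Delta$ independently given $S_t$. With $h'=h/(1-t)$,
$$\Pr(\Delta=e_x\mid Z,S_t,\theta)=(Z-S_t)(x)\,h'(1-h')^{|Z-S_t|-1}.$$
Dividing by $h$ and using dominated convergence gives
$$\liminf_{h\downarrow0}\frac{I(t+h)-I(t)}h\ge\mathbb E\sum_x\big[\lambda^\theta_t f-\lambda_t(e^f-1)\big].$$
Let $f$ be $\log(\lambda_t^\theta/\lambda_t)$ clipped to $[-r,r]$. Where $\lambda_t=0$, also $\lambda_t^\theta=0$ almost surely, and we take $f=0$. The summands are nonnegative and increase to $\varphi(\lambda^\theta_t,\lambda_t)$ as $r\to\infty$. Hence $I'(t)\ge\kappa_t$ almost everywhere. Monotonicity of $I$ gives $\int_0^1I'\le b$. ∎

### 4.2 Padding

The decoder cannot observe $S_t$, because early attackers are mixed with legitimate clients. If it knows $\theta$, it can add synthetic clients until this noise no longer depends on $\theta$. Let $P^+(x)=\max_\theta P_\theta(x)$ and $\sigma=|P^+|$. If all $P_\theta$ are at most $C$ times a fixed distribution, then $\sigma\le C$.

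**Theorem 1 (Padded context)** *If $D=\theta$, then*
$$L(\theta)\le V\le L(\theta)+2\sqrt{b(k+\sigma n)}.$$

*Proof* The lower bound is Lemma 1. If $b>k+\sigma n$, the upper bound follows from $V\le n$, so assume otherwise and fix an attack.

The decoder adds a sample from $\mathrm{Poi}(n(P^+-P_\theta))$ to the traffic and stamps all clients. The padded traffic is $Z+N$, where $N\sim\mathrm{Poi}(nP^+)$ is independent of $(\theta,W,Z)$. It is therefore generated from $W$, and Lemma 2 applies to it.

Let $S$ be its early part and $Z'$ the late attackers. The two intensities of Lemma 2 are $\mu+nP^+$ and $\mu^\theta+nP^+$, where
$$\mu=\frac{\mathbb E[Z'\mid S]}{1-t},\qquad\mu^\theta=\frac{\mathbb E[Z'\mid S,\theta]}{1-t}.$$
Choose $t$ with $\kappa_t\le b$. Blacklist the late clients whose records lie in $A=\{x:\mu(x)\ge nP_\theta(x)\}$. Given $\theta$, the late legitimate clients are independent of $S$. By (4) and (2),
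$$V(\alpha)\le\mathbb E\big[\mu^\theta(\bar A)+nP_\theta(A)\big]\le L(\theta)+\mathbb E\big[(\mu^\theta-\mu)(\bar A)\big].$$
Apply (6) to the padded intensities on $\bar A$. The last term is then at most $\varepsilon(k+\sigma n)+b/\varepsilon$ for every $\varepsilon\in(0,1]$. Optimize over $\varepsilon$ and apply (1). ∎

## 5 Structured Prediction with a Candidate Decoder

Padding requires knowledge of $\theta$, and $\sigma$ can be enormous in high dimension. This section removes both restrictions. The decoder conjectures labels for the early clients, derives a blacklist from each conjecture, and lets a decision function choose among these blacklists.

### 5.1 Decision Function

**Lemma 3 (Selection)** *Consider random objects: a finite family of sets $A_c\subseteq\mathcal X$, weights $\pi_c\ge0$ with $\sum_c\pi_c=1$, an index $c^*$, and a multiset $Z'$ of attackers. Given $\theta$, let $Y',Y''\sim\mathrm{Poi}(n'P_\theta)$ be independent of each other and of these objects. Let $X'=Y'+Z'$ and $0<\varepsilon\le1$. Blacklisting a set $A_c$ that maximizes*
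$$F(c)=X'(A_c)-2(1+\varepsilon)Y''(A_c)-\frac6\varepsilon\log\frac1{\pi_c}$$
*causes an expected number of errors on $X'$ of at most*
$$\mathbb E\Big[Z'(\bar A_{c^*})+(1+2\varepsilon)n'P_\theta(A_{c^*})+\frac6\varepsilon\log\frac1{\pi_{c^*}}\Big].$$

*Proof* Set $\eta=\varepsilon/3$ and
$$G=\max_c\big[Y'(A_c)-(1+\varepsilon)Y''(A_c)-\eta^{-1}\log(1/\pi_c)\big].$$
We have $e^\eta+e^{-\eta(1+\varepsilon)}-2\le-\eta\varepsilon+3\eta^2=0$. The Poisson moment generating function therefore gives $\mathbb E e^{\eta G}\le\mathbb E\sum_c\pi_c=1$, and hence $\mathbb E G\le0$.

The number of errors of $A_c$ is
$$|Z'|-X'(A_c)+2Y'(A_c)\le|Z'|-F(c)+2G.$$
For the maximizer, this is at most $|Z'|-F(c^*)+2G$. Taking expectations proves the claim. ∎

**Corollary 1 (Entropy bound)** *For $0<\varepsilon\le1$, we have $V\le(1+2\varepsilon)L(D)+6H(W\mid D)/\varepsilon$.*

*Proof* Fix an attack. For each value $w$, let $\pi_w=\Pr(W=w\mid D)$ and
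$$A_w=\big\{x:\mathbb E[Z(x)\mid W=w]\ge n\mathbb E[P_\theta(x)\mid D,W=w]\big\}.$$
Apply Lemma 3 to the entire traffic with $Y''=Y^\circ$ and $c^*=W$. Then use (2) and (1). ∎

This bound pays for all of $W$, including the part that says nothing about $\theta$. The following candidates avoid that cost.

### 5.2 Candidate Labelings

Fix an attack, and let $S_u$, $\lambda_u$, $\lambda_u^\theta$ and $\kappa_u$ refer to its multiset $Z$. Define $p_u=n\mathbb E[P_\theta\mid D,S_u]$. We write $\lambda_u(x\mid s)$ and $p_u(x\mid s)$ for the values at $S_u=s$. They are defined arbitrarily if the conditioning event has probability zero.

A candidate $c$ is a labeling of the early clients. Let $s_c$ be the multiset that it labels as attackers. Its blacklist is
$$A_c=\{x:\lambda_t(x\mid s_c)\ge p_t(x\mid s_c)\}.$$

Its weight $\pi_c$ is the probability that the following procedure produces $c$. Visit the early clients in the order of their stamps. Label a client with stamp $u$ and record $x$ as an attacker with probability
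$$\frac{\lambda_u(x\mid s)}{\lambda_u(x\mid s)+p_u(x\mid s)},$$
where $s$ contains the clients labeled as attackers so far. Use probability $1/2$ if the denominator vanishes. The decoder can compute all $A_c$ and $\pi_c$ from its inputs and the stamps.

For the rest of this section, let
$$L=L(D),\qquad\Lambda=\max\Big\{1,\log\frac{n+k}{L+b}\Big\}.$$

**Lemma 4 (Cost of the true labeling)** *The true labeling $c^*$ of the early clients satisfies $\mathbb E\log(1/\pi_{c^*})\le\Lambda(3b+4Lt)$.*

*Proof* We first show that
$$\mathbb E\log\frac1{\pi_{c^*}}=\int_0^t\mathbb E\sum_x\Big[\lambda_u^\theta\log\Big(1+\frac{p_u}{\lambda_u}\Big)+p_u\log\Big(1+\frac{\lambda_u}{p_u}\Big)\Big]du.\tag{7}$$
Terms with a zero coefficient are read as zero.

For an attacker, integrate over its own stamp $u$. The attackers that precede it form a $u$-thinning of the other attackers. This is also the law of $S_u$ given that this attacker has a stamp above $u$, an event of probability $1-u$. Summing over attackers and conditioning on $(\theta,D,S_u)$ produces the factor $\lambda_u^\theta$, because $D$ is independent of the stamped attackers given $\theta$.

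Legitimate clients have intensity $nP_\theta$ and are independent of $D$ and the stamped attackers given $\theta$. Conditioning on $(D,S_u)$ replaces $nP_\theta$ by $p_u$. This proves (7).

Now fix $u$ and $x$, drop them from the notation, and write $\varphi=\varphi(\lambda^\theta,\lambda)$. If $\lambda$ or $p$ is zero, the summand vanishes almost surely. Otherwise we use
$$\log(1+y)\le\Lambda+\log(1+ye^{-\Lambda})\qquad(y\geq0).$$

If $\lambda<p$, apply (5) with $f=1$ and with $f=\log(1+pe^{-\Lambda}/\lambda)$. The first term in (7) is at most
$$\Lambda\big(\varphi+(e-1)\lambda\big)+\varphi+pe^{-\Lambda},$$
and the second term is at most $\lambda$.

If $\lambda\ge p$, the first term is at most $\varphi+p$ by (5), and the second is at most $\Lambda p+\lambda e^{-\Lambda}$.

In both cases, the summand is at most
$$2\Lambda\varphi+e\Lambda\min\{\lambda,p\}+(\lambda+p)e^{-\Lambda}.$$
By (2) and the definition of $\Lambda$, the integrand of (7) is at most $2\Lambda\kappa_u+e\Lambda L+L+b$. Integrating and applying Lemma 2 completes the proof. ∎

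### 5.3 Guarantee against All Attacks

**Theorem 2 (Reduction to announced attacks)** *In the setting of Section 2, for every $0<\varepsilon\le1$,*
$$L(D,Y^\circ,Y)\ \le\ V\ \le\ (1+3\varepsilon)L(D)+\frac{44\Lambda b}{\varepsilon^3}.$$
*A single decoder attains the upper bound against all attacks.*

*Proof* The lower bound is Lemma 1. For the upper bound, fix an attack and set $\delta=\varepsilon^2/(25\Lambda)$. By Lemma 2, some $t\in(0,\delta)$ satisfies $\kappa_t\le b/\delta$.

Apply Lemma 3 to the candidates of Section 5.2. Let $Y'$ and $Z'$ be the late legitimate and attacking clients. Obtain $Y''$ by keeping each client of $Y^\circ$ with probability $1-t$, so that $n'=(1-t)n$. Given $\theta$, the samples $Y'$ and $Y''$ are independent of each other, of $D$, of the stamped attackers and of the early legitimate clients. The hypotheses of the lemma therefore hold.

For the true labeling, $A=A_{c^*}=\{x:\lambda_t(x)\ge p_t(x)\}$ is a function of $(D,S_t)$. Hence
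$$\mathbb E Z'(\bar A)=(1-t)\,\mathbb E\lambda_t^\theta(\bar A),\qquad\mathbb E\,nP_\theta(A)=\mathbb E\,p_t(A).$$
By (4), Lemma 3 and Lemma 4,
$$V(\alpha)\le\mathbb E\big[\lambda^\theta_t(\bar A)+(1+2\varepsilon)p_t(A)\big]+\frac{6\Lambda(3b+4Lt)}{\varepsilon(1-t)}.$$
By (6), the expectation is at most
$$(1+2\varepsilon)\,\mathbb E\sum_x\min\{\lambda_t,p_t\}+\frac{\kappa_t}\varepsilon\ \le\ (1+2\varepsilon)L+\frac{25\Lambda b}{\varepsilon^3},$$
where the last step uses (2). Since $t\le\delta\le1/25$, the remaining term is at most $19\Lambda b/\varepsilon+\varepsilon L$. This bounds $V(\alpha)$ for every attack, and (1) supplies a single decoder. ∎

Two special cases are worth stating.

If $D=\theta$, optimizing $\varepsilon$ gives
$$0\le V-L\le47\max\big\{L^{3/4}(\Lambda b)^{1/4},\,\Lambda b\big\}.\tag{8}$$
In particular, $V/L\to1$ along every sequence of models with $\Lambda b/L\to0$.

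If the defender instead holds a reference sample $D\sim\mathrm{Poi}(MP_\theta)$, write $L_M=L(D)$. The sum of the three Poisson samples is sufficient for $\theta$, so
$$L_{M+2n}\le V\le(1+3\varepsilon)L_M+44\Lambda b/\varepsilon^3 .$$
Up to the stated error terms, the value of the game lies between two points on the learning curve of an independent classifier.

## 6 Analysis

This section applies Theorem 2 to a concrete model and examines which terms can be improved. Throughout, $D=\theta$, $k=n$ and $L=L(\theta)$. We use the fact that $L\le\sup_\lambda\mathbb E[\lambda(\bar A)+nP_\theta(A)]$ for every set $A$ that depends on $(\theta,W)$.

### 6.1 Many Weak Features

Let $\theta$ be uniform on $\{\pm1\}^d$. A legitimate record has $d$ independent coordinates in $\{\pm1\}$ with means $\gamma\theta_j/\sqrt d$, where $\gamma>0$ is fixed. The adversary has recorded $m\ge1$ clients. Let $\Phi$ denote the standard normal distribution function.

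**Corollary 2 (Exact limit)** *If $m=o(n)$ and $m=o(d)$, then $V/n\to2\Phi(-\gamma/2)$.*

*Proof* Comparing $P_\theta$ with the uniform distribution gives $b\le m\gamma^2=o(n)$. By (8), it suffices to show that $L/n\to2\Phi(-\gamma/2)$.

The likelihood ratio of $P_\theta$ to the uniform distribution increases with $\langle\theta,x\rangle/\sqrt d$. This statistic is asymptotically $N(\gamma,1)$ under the former and $N(0,1)$ under the latter. A uniform intensity $\lambda$ therefore gives $L/n\ge2\Phi(-\gamma/2)-o(1)$.

For the upper bound, let $\bar\theta=\mathbb E[\theta\mid W]$ and $v=\|\bar\theta\|^2/d$. Pinsker's inequality gives $\mathbb E v\le2b/d\to0$. Choose $v_0\to0$ with $\Pr(v>v_0)\to0$. If $v>v_0$, let $A=\mathcal X$; this case contributes $o(n)$. Otherwise let
$$A=\{x:\langle\theta-\bar\theta,x\rangle\le\gamma\sqrt d/2\}.$$
Given $W$, the coordinates of $\theta$ are independent. For each $x$, the statistic $\langle\theta-\bar\theta,x\rangle/\sqrt d$ has conditional mean zero and variance $1-v$. The Berry–Esseen theorem gives $\Pr(x\in\bar A\mid W)=\Phi(-\gamma/2)+o(1)$, uniformly in $x$.

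Given $(\theta,W)$ and for $x\sim P_\theta$, the same statistic has mean $\gamma+o(1)$ and variance $1+o(1)$. Hence $P_\theta(A)=\Phi(-\gamma/2)+o(1)$, which completes the proof. ∎

The dimension may grow arbitrarily faster than the traffic. In that regime, Corollary 1 and Theorem 1 give nothing, because $H(W\mid\theta)$ and $\sigma$ are too large. By Proposition 1, every independent classifier can be forced to make $n$ errors for integer $n$.

### 6.2 Necessity of the Information Term

**Proposition 2 (One record can suffice)** *For all integers $r\ge1$ and $q\ge2$, there is a model with $n=2r$ in which $W$ is a single legitimate record and*
$$L\le2n/q,\qquad b\le(n/2)\log q,\qquad V\ge n/8 .$$

*Proof* Let $\theta$ be a uniformly random function from a set $U$ of size $qr$ to $\{1,\dots,q\}$. A *ticket* is a pair $(u,\theta(u))$ with a uniform position $u$. A legitimate record is, with equal probability, a single ticket or a bundle of $r$ independent tickets. The type and the positions of $W$ are independent of $\theta$, so $b\le r\log q$.

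Let $A$ contain every record whose first pair disagrees with $\theta$ or has a position that occurs in $W$. Then $P_\theta(A)\le1/q$, and $\Pr(x\in\bar A\mid W)\le1/q$ for every $x$. Hence $L\le2n/q$.

If $W$ is a bundle, the adversary sends its tickets as $r$ separate clients. Otherwise it sends nothing. Reveal to the decoder which case holds. In the first case, the attackers are exchangeable with the $K\sim\mathrm{Poi}(r)$ legitimate single tickets. The expected error is then at least $\mathbb E\min\{K,r\}\ge r-\sqrt r/2\ge r/2$. This case has probability $1/2$, so $V\ge r/4$. ∎

For any constant $C\ge1$, taking $q=\lceil32C\rceil$ gives $V-CL\ge n/16\ge b/(8\log q)$. An additive term of order $b$ is therefore necessary, even if $L$ is multiplied by a large constant.

### 6.3 Necessity of the Square Root

**Proposition 3 (Excess over the benchmark)** *For every integer $1\le J\le n$, there is a model with $\sigma\le2$, $b\le J$, $H(W\mid\theta)\le J$ and $V-L\ge\sqrt{Jn}/160$.*

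*Proof* Let $\theta$ be uniform on $\{\pm1\}^J$, and let records be pairs $(j,\xi)$ with $j\le J$ and $\xi=\pm1$. Set
$$a=\frac n{2J},\qquad\tau=\sqrt{\frac J{384n}},\qquad nP_\theta(j,\xi)=a(1+\tau\theta_j\xi).$$
Let $W_j=\theta_j$ with probability $3/4$ and $W_j=-\theta_j$ otherwise, independently over $j$. The bounds on $\sigma$, $b$ and $H(W\mid\theta)$ are immediate.

Given $W$, each $nP_\theta(x)$ takes two values at distance $2a\tau$, each with probability at least $1/4$. Thus $\mathbb E\|\lambda-nP_\theta\|_1\ge n\tau/2$ for every announced attack, and $L\le n-n\tau/4$.

Now let the adversary send $Z\sim\mathrm{Poi}(\lambda)$ with $\lambda(j,\xi)=a(1+2\tau W_j\xi)$, without announcing $\lambda$. Then $|\lambda|=n$ and $\mathbb E[\lambda\mid\theta]=nP_\theta$. Conditioning (3) on $(\theta,X,Y^\circ)$ gives
$$V\ge n-\tfrac12\mathbb E\big\|\mathbb E[\lambda\mid\theta,X]-nP_\theta\big\|_1=n-n\tau\,\mathbb E\big|\mathbb E[W_1\mid\theta,X]-\mathbb E[W_1\mid\theta]\big|.$$
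Only the two counts with $j=1$ inform about $W_1$. Compare them with Poisson counts of mean $2nP_\theta$, and use $\varphi(u,v)\le(u-v)^2/v$. This gives
$$I(W_1;X\mid\theta)\le\sum_\xi\mathbb E\frac{(\lambda(1,\xi)-nP_\theta(1,\xi))^2}{2nP_\theta(1,\xi)}\le6a\tau^2 .$$
By Pinsker's inequality, the last expectation in the bound on $V$ is at most $\tau\sqrt{12a}=1/8$. Hence $V-L\ge n\tau/8\ge\sqrt{Jn}/160$. ∎

For $k=n$, Theorem 1 is thus optimal up to a constant factor when $\sigma$ is bounded. The same holds for the excess $O(\sqrt{nH(W\mid\theta)})$ that Corollary 1 gives when $H(W\mid\theta)\le n$.

## 7 Discussion and Related Work

Dick and Scheffer [8] supply the problem and the idea of exploiting cohesion through joint labeling. They observe empirically that context features provide much of the benefit of structured prediction. The decoder of Theorem 1 has this form, and Proposition 1 limits how small a context can be. The division into a candidate generator and a decision function follows HC search [9].

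Matta et al. [13] identify botnets whose clients draw from a common emulation dictionary. Recent studies of bot detection and query monitoring note that exact imitation of legitimate behavior is undetectable [12,17]. Lemma 1 is of this kind. To our knowledge, Theorem 2 is the first converse that covers arbitrary traffic models and arbitrarily dependent attacks.

Sample amplification [2,3] asks whether an enlarged sample passes a test as a whole. This can be easier than learning, although it is as hard as learning for some structured classes [4]. That problem has one decision per batch, whereas blacklisting has one per client.

Blanchard et al. [7] detect independent novelties by comparing unlabeled data with a clean sample over a class of bounded complexity. Lemma 3 combines their comparison with the description-length penalty of Barron and Cover [5]. Goldwasser et al. [10] allow arbitrary test points and rely on the VC dimension of a given class. Here no class is given; the adversary's limited information produces a suitable family of blacklists.

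Conditioning on a few random coordinates to remove dependence is the pinning method [14,15]. Blanc and Valiant [6] use related conditioning to compare adaptive and oblivious adversaries, with bounds that depend on the domain size. Lemma 2 is a thinning version of known information identities for Poisson channels [1,16]. The additional difficulty here is that the decoder does not know which clients to condition on. Padding and Lemma 4 resolve this in two different ways.

Our guarantees are statistical. The optimal decoder is obtained by a minimax argument, and we do not claim that it meets a real-time constraint. We assume a known joint law, Poisson legitimate traffic and unit costs; the quadratic cost function of [8] is not covered. For unbounded $\sigma$ and $k=n$, we have not determined the exact order of the excess. When $b\le n$ and $L$ is of order $n$, its worst case lies between $\sqrt{bn}$ and $b^{1/4}n^{3/4}$, up to constants.

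## 8 Conclusion

We have analyzed the identification of coordinated attackers among Poisson legitimate traffic, for computationally unrestricted decoders. We draw three conclusions. (a) Joint labeling reduces every attack to an announced, independent one, up to a factor close to one and an additive term governed by $I(\theta;W)$. (b) If the decoder knows the legitimate distribution and $\Lambda b=o(L)$, the adversary's asymptotically best strategy is to estimate that distribution and sample from the estimate. (c) In general, neither joint labeling nor the information term can be dispensed with.

## References

1. R. Atar and T. Weissman. Mutual information, relative entropy, and estimation in the Poisson channel. *IEEE Transactions on Information Theory*, 58(3), 2012.
2. B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315, 2022.
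3. B. Axelrod, S. Garg, V. Sharan, and G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. In *ICML*, 2020.
4. N. Bansal, M. C. Caro, and G. Mahajan. Cloning is as hard as learning for stabilizer states. arXiv:2604.15269, 2026.
5. A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4), 1991.
6. G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. In *STOC*, 2025.
7. G. Blanchard, G. Lee, and C. Scott. Semi-supervised novelty detection. *Journal of Machine Learning Research*, 11, 2010.
8. U. Dick and T. Scheffer. Learning to control a structured-prediction decoder for detection of HTTP-layer DDoS attackers. *Machine Learning*, 104, 2016.
9. J. R. Doppa, A. Fern, and P. Tadepalli. HC-search: A learning framework for search-based structured prediction. *Journal of Artificial Intelligence Research*, 50, 2014.
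10. S. Goldwasser, A. T. Kalai, Y. T. Kalai, and O. Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. In *NeurIPS*, 2020.
11. H. Kneser. Sur un théorème fondamental de la théorie des jeux. *Comptes Rendus de l'Académie des Sciences*, 234, 1952.
12. S. C. Khilar. The limits of query monitoring against distributed model extraction. arXiv:2610.13083, 2026.
13. V. Matta, M. Di Mauro, and M. Longo. DDoS attacks with randomized traffic innovation: Botnet identification challenges and strategies. arXiv:1606.03986, 2016.
14. A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4), 2008.
15. P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.
16. D. Guo, S. Shamai, and S. Verdú. Mutual information and conditional mean estimation in Poisson channels. *IEEE Transactions on Information Theory*, 54(5), 2008.
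17. When CAPTCHA bots behave like humans: Limits of server-side detection. arXiv:2612.34291, 2026.
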